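# On the Accuracy of Edgeworth Approximations for Kernel Regression Estimates

Claude

*Autonomous unpublished manuscript*

## Summary

Benedetti (1977) bounded the error of the normal approximation to the Priestley–Chao estimate by a multiple of $(nh)^{-1/2}$. We ask how much Edgeworth corrections can gain when, as in her paper, only moments of the errors and bounds on the design spacings are assumed. The exact order of the worst-case remainder is found for each kernel in her table. For the uniform kernel nothing is gained. For the quadratic kernel five moments give $(nh)^{-3/2}$, and further moments give no more. These results come from upper and lower bounds, involving moments alone, for the Edgeworth remainder of a general sum of independent variables. The bounds also supply explicit weights which attain the $1/n$ rate of Klartag and Sodin, after correction for skewness, for summands that need not be identically distributed.

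*Keywords*: KERNEL ESTIMATES; BERRY–ESSEEN BOUND; EDGEWORTH EXPANSION; CRAMÉR'S CONDITION; WEIGHTED SUMS

## 1. Introduction

A confidence interval built on a kernel regression estimate usually relies on the estimate being nearly normal. For the estimate of Priestley and Chao (1972), with bandwidth $h$, Benedetti (1977) gave a Berry–Esseen bound of order $(nh)^{-1/2}$. The errors in her model may be discrete and the design irregular. The kernel affects only the constant.

Closer approximations are provided by Edgeworth expansions, whose justification ordinarily calls for smoothness of the distribution of the errors or of a random design. For kernel regression see Hall (1992) and Calonico, Cattaneo and Farrell (2022). For sums of discrete variables, conditions on the individual laws are given by Angst and Poly (2017), Dolgopyat and Hafouta (2022) and Dolgopyat and Fernando (2023).

That unequal weights can take the place of smoothness was recognized by Albers, Bickel and van Zwet (1976). The work closest to ours is that of Klartag and Sodin (2012), continued to the next order by Bobkov (2020). For identically distributed summands with four moments, they obtain an error of order $1/n$ under explicit conditions on the weights, one of them arithmetic. For summands with different laws they obtain it for most weight vectors, in a set which depends on the laws. Arithmetic conditions are not available in Benedetti's model, since a slight movement of the design points can destroy them.

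We show that in this setting the remainder is governed by the *small* weights. Sections 3 and 4 give general upper and lower bounds. Section 5 derives exact orders for particular kernels, and Section 6 returns to the problem of Klartag and Sodin.

## 2. The Estimate and its Edgeworth Approximation

We observe $Y_i=g(x_i)+\varepsilon_i$ at points $0=x_0<x_1<\dots<x_n\leqslant1$ with
$$\hat\Delta/n\leqslant x_i-x_{i-1}\leqslant\bar\Delta/n\quad(1\leqslant i\leqslant n),\qquad 1-x_n\leqslant\bar\Delta/n,\tag{1}$$
where $0<\hat\Delta<1<\bar\Delta$. Fix $x\in(0,1)$, and let $h\to0$ and $N=nh\to\infty$. Given a probability density $K$, the Priestley–Chao estimate is
$$g_n(x)=N^{-1}\sum a_iY_i,\qquad a_i=n(x_i-x_{i-1})K(u_i),\qquad u_i=(x-x_i)/h.$$
For independent errors with zero mean and unit variance,
$$\frac{g_n(x)-Eg_n(x)}{\{\operatorname{var}g_n(x)\}^{1/2}}=\sum\frac{a_i\varepsilon_i}{B},\qquad B^2=\sum a_i^2.\tag{2}$$
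Terms with $a_i=0$ will be omitted.

More generally, let $X_1,\dots,X_n$ be independent, with zero means and variances $\sigma_i^2>0$ adding to one. Write $\varphi_i$ for their characteristic functions. Let $F$, $f$ and $\lambda_j$ be the distribution function, characteristic function and $j$th cumulant of $\sum X_i$.

Fix a real number $s\geqslant3$, and let $m$ be the greatest integer strictly less than $s$. Define polynomials $P_k$ by
$$H(z)=\sum_{j=3}^m\frac{\lambda_j(\mathrm i\tau)^j}{j!}z^{j-2},\qquad e^{H(z)}=\sum_{k\geqslant0}P_k(\tau)z^k.$$
The Edgeworth approximation $\Psi$ vanishes at $-\infty$ and has Fourier–Stieltjes transform $\psi(\tau)=e^{-\tau^2/2}\sum_{k=0}^{m-2}P_k(\tau)$. Thus $\Psi$ is the standard normal distribution function $\Phi$ when $s=3$, and $\Psi=\Phi-\lambda_3\Phi'''/6$ when $s=4$. We study
$$D=\sup_t|F(t)-\Psi(t)|.$$

Fix $M\geqslant4$. Let $R_n$ be the supremum of $D$ for the sum (2), over all designs (1) and all i.i.d. errors with
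$$E\varepsilon=0,\qquad E\varepsilon^2=1,\qquad E|\varepsilon|^s\leqslant M^{s-2}.\tag{3}$$
Benedetti's bound says that $R_n=O(N^{-1/2})$ when $s=3$. For the kernels of Table 1 and every $s\geqslant3$, we shall prove that
$$R_n\asymp N^{-(s-2)/2}+w_nN^{-1/2}.\tag{4}$$

TABLE 1

*The limit of accuracy for various kernels; $\bar x=\max(x,1-x)$*

| Kernel | $K(u)$, up to a constant | $w_n$ | $w_nN^{-1/2}$ when $h=n^{-1/5}$ |
|---|---|---|---|
| Uniform | $1$ on $[-1,1]$ | $1$ | $n^{-2/5}$ |
| Triangular | $(1-\lvert u\rvert)_+$ | $N^{-1}$ | $n^{-6/5}$ |
| Quadratic | $(1-u^2)_+$ | $N^{-1}$ | $n^{-6/5}$ |
| Biweight | $(1-u^2)_+^2$ | $N^{-2}$ | $n^{-2}$ |
| Normal | $e^{-u^2/2}$ | $e^{-\bar x^2/(2h^2)}$ | below every power |
| Double exponential | $e^{-\lvert u\rvert}$ | $e^{-\bar x/h}$ | below every power |
| Fejér | $u^{-2}\sin^2(u/2)$ | $n^{-2}$ | $n^{-12/5}$ |
| Cauchy | $(1+u^2)^{-1}$ | $h^2$ | $n^{-4/5}$ |

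The letters $c$ and $C$ denote positive constants which may change from line to line. In Sections 3 and 4 they depend only on $s$.

## 3. An Upper Bound

Let $\ell_1,\dots,\ell_n$ be numbers such that
$$E|X_i|^s\leqslant\sigma_i^2\ell_i^{s-2},\tag{5}$$
and put
$$L=\sum\sigma_i^2\ell_i^{s-2},\qquad r=L^{1/(s-2)},$$
$$U(y)=y^{-2}\sum_{i:\,\ell_i\leqslant y}\sigma_i^2,\qquad \omega(a)=\sup_{0<y\leqslant2r}y\,e^{-aU(y)}.$$
With equality in (5), $L$ is the usual Liapounoff ratio. A summand with $\ell_i<y$ cannot take all its values in $y\mathbb Z$. The quantity $U(y)$ measures how much such summands blur a lattice of span $y$.

Jensen's inequality gives $E|X_i|^j\leqslant\sigma_i^2\ell_i^{j-2}$ and $\sum E|X_i|^j\leqslant r^{j-2}$ for $2\leqslant j\leqslant s$. Hence $|\lambda_j|\leqslant Cr^{j-2}$, and the coefficients of $P_k$, $k\leqslant m-2$, are $O(r^k)$. In particular,
$$|\psi(\tau)|\leqslant Ce^{-\tau^2/4},\qquad|\Psi'|\leqslant C\qquad\text{if }r\leqslant1.\tag{6}$$

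The first lemma is of a classical kind (Petrov, 1975; for non-integral $s$, Bobkov, 2017). We include a short proof.

**Lemma 1.** If $r\leqslant\frac12$ and $|\tau|\leqslant(2r)^{-1/3}$, then
$$|f(\tau)-\psi(\tau)|\leqslant CL(|\tau|^3+|\tau|^{3m})e^{-\tau^2/2}.$$

*Proof.* Put $v_i=|\tau|(E|X_i|^s)^{1/s}$, so that $\sum v_i^s\leqslant L|\tau|^s\leqslant1$. We have $|\varphi_i(\tau)-1|\leqslant v_i^2/2$, and $\varphi_i$ differs from its Taylor polynomial of degree $m$ by $O(v_i^s)$. The term of degree $j$ in that polynomial is $O(v_i^j)$, and $s\leqslant m+1$. Thus $\log\varphi_i$ also differs from its Taylor polynomial by $O(v_i^s)$. Summing,
$$f(\tau)=\exp\{-\tau^2/2+H(1)+O(L|\tau|^s)\}.$$

Let $\rho=1/\{r\max(1,|\tau|^3)\}\geqslant2$. On the disc $|z|\leqslant\rho$ we have $|H(z)|\leqslant C\min(1,|\tau|^3)$, and a bound of the same form holds for $e^{H(z)}-1$. By Cauchy's inequality,
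$$\sum_{k\geqslant m-1}|P_k(\tau)|\leqslant C\min(1,|\tau|^3)\rho^{1-m}\leqslant Cr^{m-1}(|\tau|^3+|\tau|^{3m}).$$
Since $r^{m-1}\leqslant L$ and $3\leqslant s\leqslant3m$, the lemma follows. ∎

For larger $\tau$, let $X_i'$ be an independent copy of $X_i$, and set
$$V(\tau)=\tfrac12\sum\{1-|\varphi_i(\tau)|^2\}=\sum E\sin^2\{\tau(X_i-X_i')/2\}.$$
Then $|f|\leqslant e^{-V}$. The function $V^{1/2}$ is even, and it is subadditive because $|\sin|$ is. Also
$$E|X_i-X_i'|^3\leqslant E(X_i-X_i')^2(|X_i|+|X_i'|)\leqslant4E|X_i|^3\leqslant4\sigma_i^2\ell_i.$$
As $1-\cos u\geqslant u^2/2-|u|^3/6$, it follows that $1-|\varphi_i(\tau)|^2\geqslant\sigma_i^2\tau^2/3$ whenever $|\tau|\ell_i\leqslant1$. Therefore
$$V(\tau)\geqslant U(1/\tau)/6\qquad(\tau>0).\tag{7}$$
By Markov's inequality, the summands with $\ell_i>2r$ have total variance at most $\frac12$. Hence
$$V(\tau)\geqslant\tau^2/12\qquad\text{for }0\leqslant\tau\leqslant1/(2r).\tag{8}$$

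The next proof uses the fact that the peaks of $|f|$ are narrow and well separated. Arguments of this kind go back to Halász (1977), and were developed by Rudelson and Vershynin (2008) and Klartag and Sodin (2012).

**Lemma 2.** Suppose that $r\leqslant\frac12$, $T\geqslant1/(2r)$, and $V(\tau)\geqslant8\log(T/\tau)$ for $1/(2r)\leqslant\tau\leqslant T$. Then $D\leqslant C(L+1/T)$.

*Proof.* Esseen's smoothing inequality (Feller, 1971, Section XVI.3) gives
$$D\leqslant\frac2\pi\int_0^T|f(\tau)-\psi(\tau)|\frac{d\tau}\tau+\frac{24\sup|\Psi'|}{\pi T}.$$
The range $\tau\leqslant(2r)^{-1/3}$ contributes $O(L)$ by Lemma 1. Beyond this point $\psi$ contributes $O(L)$ by (6), and $f$ contributes $O(L)$ up to $1/(2r)$ by (8).

For $k=1,2,\dots$ let
$$E_k=\{\tau\in[1/(2r),T]:V(\tau)\leqslant k\},\qquad d_k=Te^{-k/2}.$$
By hypothesis $E_k\subset[d_k,T]$. If $\tau>\tau'$ belong to $E_k$, then $V(\tau-\tau')\leqslant4k$. By (8) and the hypothesis, either $\tau-\tau'\leqslant7\sqrt k$ or $\tau-\tau'\geqslant d_k$. So each interval $[jd_k,(j+1)d_k)$, $1\leqslant j\leqslant e^{k/2}$, meets $E_k$ in a set of diameter at most $7\sqrt k$. Consequently
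$$\int_{1/(2r)}^T|f(\tau)|\frac{d\tau}\tau\leqslant\sum_ke^{1-k}\int_{E_k}\frac{d\tau}\tau\leqslant\sum_ke^{1-k}\,\frac{7\sqrt k\,(1+k/2)}{d_k}\leqslant\frac CT.\qquad∎$$

**Theorem 1.** For all independent summands with zero means and total variance one which satisfy (5),
$$D\leqslant C\{L+\omega(1/48)\}.$$

*Proof.* If $r>\frac12$, then $D\leqslant C(1+r^{m-2})\leqslant CL$. Otherwise take $T=1/\omega(1/48)\geqslant1/(2r)$. By the definition of $\omega$, we have $U(1/\tau)\geqslant48\log(T/\tau)$ for $\tau\geqslant1/(2r)$. Now apply (7) and Lemma 2. ∎

When $s=3$ we have $\omega\leqslant2L$, and Theorem 1 reduces to the Berry–Esseen theorem.

## 4. Lower Bounds

We next show that both terms in Theorem 1 are needed. Let $G$ have bounded variation, vanish at $-\infty$ and have transform $\gamma$. We use the standard inequality
$$\left|\int_{-1}^1(1-|v|)(f-\gamma)(T+v)\,dv\right|\leqslant C(1+T)\sup|F-G|\qquad(T\geqslant0).\tag{9}$$
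To verify it, write the integral as $\int e^{\mathrm iTt}\{2t^{-1}\sin(t/2)\}^2\,d(F-G)(t)$ and integrate by parts.

Call $X_i$ a *three-point variable with step* $b_i$ if $b_i\geqslant2\sigma_i$, each of $\pm b_i$ has probability $\sigma_i^2/(2b_i^2)$, and the remaining probability is at zero.

**Lemma 3.** Let all the $X_i$ be three-point variables, and let $0<y\leqslant1$. Let $Q$ be the sum of $\min(1,\sigma_i^2/y^2)$ over those $i$ for which $b_i\notin y\mathbb Z$. If $r\leqslant1$, or if $\Psi=\Phi$, then
$$D\geqslant cy\,e^{-54Q}-Cy\,e^{-6/y^2}.$$

*Proof.* We have
$$\varphi_i(\tau)=1-(\sigma_i/b_i)^2(1-\cos b_i\tau)\geqslant\max(\tfrac12,e^{-\sigma_i^2\tau^2}).$$
Take $T=2\pi/y$ and $|v|\leqslant1$. If $b_i\in y\mathbb Z$, then $\varphi_i(T+v)=\varphi_i(v)\geqslant e^{-\sigma_i^2}$. For the other factors use $(T+v)^2\leqslant54/y^2$. This gives $f(T+v)\geqslant e^{-1-54Q}$. On the other hand $|\psi(T+v)|\leqslant Ce^{-(T-1)^2/4}\leqslant Ce^{-6/y^2}$. Apply (9). ∎

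**Lemma 4.** Let $4\sigma\leqslant\ell\leqslant\frac12$ and $q=\lfloor m/2\rfloor$. There are symmetric variables $X$ and $X^*$ with variance $\sigma^2$, with absolute $s$th moments at most $\sigma^2\ell^{s-2}$, and with equal moments up to order $m$, whose characteristic functions satisfy
$$(-1)^{q+1}\{\varphi^*(\tau)-\varphi(\tau)\}\geqslant c\sigma^2\ell^{s-2}\tau^{2q+2}\qquad(|\tau|\leqslant1).$$

*Proof.* Let $v_0,\dots,v_q$ be equally spaced from $\ell^2/16$ to $\ell^2/4$, and let $v_{q+1}=1$. Let $X^2$ take each of $v_0,\dots,v_q$ with probability $\sigma^2/(v_0+\dots+v_q)$, and be zero otherwise. Each of these probabilities is at least $c\sigma^2/\ell^2$, and their sum is at most one. Moreover $E|X|^s\leqslant\frac12\sigma^2\ell^{s-2}$.

The divided difference at $v_0,\dots,v_{q+1}$ has coefficients $e_j=\prod_{k\ne j}(v_j-v_k)^{-1}$. Here $0<e_{q+1}\leqslant C$, and $|e_j|\leqslant C\ell^{-2q}$ for $j\leqslant q$. Obtain the law of $X^{*2}$ by adding $\delta\sigma^2\ell^{s-2}e_j$ to the mass at each $v_j$. The divided difference annihilates polynomials of degree at most $q$, so the total mass and the required moments are unchanged. Since $s>2q$, a small $\delta=\delta(s)$ keeps the masses nonnegative and the $s$th moment within its bound.

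Finally, $\varphi^*(\tau)-\varphi(\tau)$ equals $\delta\sigma^2\ell^{s-2}/(q+1)!$ times the $(q+1)$th derivative of $v\mapsto\cos(\tau\sqrt v)$ at some $v\in(0,1)$. The power series of this derivative alternates, with successive terms in ratio at most $\frac16$. Its first term is $(-\tau^2)^{q+1}(q+1)!/(2q+2)!$. This proves the inequality. ∎

**Theorem 2.** Let $\sum\sigma_i^2=1$ and $4\sigma_i\leqslant\ell_i\leqslant\frac12$ for all $i$. Let $R$ be the supremum of $D$ over all independent summands with zero means and variances $\sigma_i^2$ which satisfy (5). Then
$$c\{L+\omega(54)\}\leqslant R\leqslant C\{L+\omega(1/48)\}.$$
Bounded symmetric summands suffice for the lower bound.

*Proof.* The upper bound is Theorem 1. Apply Lemma 4 to each $i$, obtaining two sums with the same $\Psi$. For $|\tau|\leqslant1$,
$$f^*-f=\sum_i(\varphi_i^*-\varphi_i)\prod_{j<i}\varphi_j^*\prod_{j>i}\varphi_j.\tag{10}$$
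The factor multiplying $\varphi_i^*-\varphi_i$ is at least $\prod(1-\sigma_j^2/2)\geqslant\frac12$. Thus $(-1)^{q+1}(f^*-f)\geqslant cL\tau^{2q+2}$. By (9) with $T=0$, the two distribution functions are at distance at least $cL$. Hence $R\geqslant cL$.

Now let $0<y\leqslant2r$, so that $y\leqslant1$. Use three-point variables, with
$$b_i=y\lceil2\sigma_i/y\rceil\leqslant\max(y,4\sigma_i)\tag{11}$$
when $\ell_i>y$, and $b_i=2\sigma_i$ otherwise. In both cases $b_i\leqslant\ell_i$, so (5) holds. Also $Q\leqslant U(y)$ and $ye^{-6/y^2}\leqslant Cy^{s-2}\leqslant CL$. Lemma 3 therefore gives $R\geqslant c\,\omega(54)-CL$. Together with $R\geqslant cL$, this proves the theorem. ∎

## 5. The Effect of the Kernel

For the usual kernels the constant in the exponent of $\omega$ makes no difference to the order of the bound. Furthermore, the lower bound can be reached with identically distributed errors, by moving the design points. Constants may now depend on $s,M,K,x,\hat\Delta$ and $\bar\Delta$, and $n$ is taken sufficiently large.

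**Theorem 3.**

(a) Relation (4) holds for every kernel in Table 1. It also holds, with $w_n=N^{-p}$, if $K$ vanishes outside $[-1,1]$ and $K(u)\asymp(1-|u|)^p$ there, for some $p\geqslant0$.

(b) If $K$ has bounded support and is Lipschitz of order $\beta\in(0,1]$, the upper bound in (4) holds with $w_n=N^{-\beta}$.

(c) These upper bounds remain valid for independent errors with different laws, provided that the variances lie between two fixed positive constants and the standardized errors satisfy (3).

*Proof.* Unequal standard deviations may be absorbed in the $a_i$, which then still satisfy $cK(u_i)\leqslant a_i\leqslant AK(u_i)$ for a constant $A$. Our proof of the upper bounds uses nothing else about the $a_i$, so it covers (c).

Each kernel considered is at most $C/(1+u^2)$, and is bounded away from zero on some interval. Hence $\sum a_i^j\asymp N$ for each fixed $j\geqslant2$. With $\sigma_i=a_i/B$ and $\ell_i=M\sigma_i$, we obtain
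$$B\asymp N^{1/2},\qquad L\asymp N^{-(s-2)/2},\qquad U(Mz/B)=(Mz)^{-2}\sum_{i:\,a_i\leqslant z}a_i^2.$$

*Upper bounds.* The supremum defining $\omega$ involves only $z\leqslant C$. This settles the case $p=0$. In the other cases put $w=w_n+N^{-s}$, which tends to zero. It suffices to find $\alpha>0$ and $C_0$ such that
$$\sum_{i:\,a_i\leqslant z}a_i^2\geqslant cz^2(z/w)^\alpha\qquad(C_0w\leqslant z\leqslant C).\tag{12}$$
Indeed (12) gives $\omega(1/48)\leqslant Cw/B$, and Theorem 1 applies.

As the left side of (12) increases with $z$, we may suppose $z$ to be below a small constant. The $u_i$ cover $[(x-1)/h,x/h]$ with gaps at most $\bar\Delta/N$. For large $C_0$, it is therefore enough to find a subinterval of this range, of length at least $cN^{-1}(z/w)^\alpha$, on which $cz\leqslant K\leqslant z/A$. Let $\delta$ be a small constant.

(i) If $K\asymp(1-|u|)^p$, take $\delta z^{1/p}\leqslant1-u\leqslant2\delta z^{1/p}$ and $\alpha=1/p$.

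(ii) In case (b), take an interval on which $K$ passes from $z/A$ to $z/(2A)$ while staying between these values. Its length is at least $cz^{1/\beta}$, so $\alpha=1/\beta$ will do.

(iii) For the normal, double exponential and Cauchy kernels, take the interval on which $z/(2A)\leqslant K\leqslant z/A$, on the longer side of the range. It lies within the range because $w\geqslant cK(\bar x/h)$. Since $z\geqslant N^{-s}$, its length is at least $c(\log N)^{-1/2}$. Take $\alpha=1/(2s)$.

(iv) For the Fejér kernel, $K(2\pi j+v)\asymp v^2/j^2$ when $j\geqslant1$ and $|v|\leqslant\pi$. On one side, the range contains these intervals or their reflections for all $j\leqslant j_0$, where $j_0\asymp1/h$. Take $j=\min(j_0,\lceil z^{-1/2}\rceil)$ and $\delta j\sqrt z\leqslant v\leqslant2\delta j\sqrt z$. The length is at least $cN^{-1}\min(n\sqrt z,N)$, so $\alpha=1/s$ will do.

*The first term of the lower bound.* Take any design. Apply Lemma 4 with $\sigma=\max\sigma_i$ and $\ell=M\sigma$, and let the errors be distributed either all as $X/\sigma$ or all as $X^*/\sigma$. By (10) and (9), one of these choices gives
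$$D\geqslant c\sigma^s\sum(\sigma_i/\sigma)^{2q+2}\geqslant cN^{-(s-2)/2}.$$

*The second term.* Let the errors take the values $-2,0,2$ with probabilities $\frac18,\frac34,\frac18$. Fix any $\eta>0$ with $\hat\Delta\leqslant1-\eta$ and $1+\eta\leqslant\bar\Delta$. Let $J_i$ be one of the two outer thirds of $[(i-\eta)/n,i/n]$. Every choice of points $x_i\in J_i$ satisfies (1).

We claim that, for suitable $J_i$ and any such choice, all but a bounded number of indices have
$$K(u_i)=0\quad\text{or}\quad K(u_i)\geqslant c_1w_n.\tag{13}$$
For kernels of bounded support, only points with $0\leqslant1-|u_i|<1/N$ can be exceptional. For the kernels in (iii) there are no exceptions, since $|u_i|\leqslant\bar x/h$. For the Fejér kernel, the zeros of $K\{(x-\cdot)/h\}$ are at least $2\pi h$ apart. We can thus choose each $J_i$ at distance at least $\eta/(6n)$ from them, and then $K(u_i)\geqslant ch^2N^{-2}=cn^{-2}$.

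Now choose $x_n,x_{n-1},\dots,x_1$ in this order. Suppose that $i\geqslant2$, that $x_i$ has been chosen, and that $K(u_i)\geqslant c_1w_n$. As $x_{i-1}$ moves through $J_{i-1}$, the weight $a_i$ covers an interval of length at least $z_0=\eta c_1w_n/3$. Choose $x_{i-1}$ so that $a_i\in z_0\mathbb Z$. At all other steps choose the point arbitrarily.

The summands in (2) are three-point variables, and all but a bounded number of their steps are multiples of $y=2z_0/B$. Since $y\to0$, Lemma 3 gives $D\geqslant cy\geqslant cw_nN^{-1/2}$. ∎

The skewness correction cancels on symmetric intervals, so the case $s=4$ has a consequence for the normal approximation itself.

**Corollary.** Let $K$ have bounded support and be Lipschitz of order $\beta\geqslant\frac12$. Under (1), and (3) with $s=4$, the standardized estimate $Z_n$ in (2) satisfies
$$\sup_{t>0}\big|P(|Z_n|\leqslant t)-\{2\Phi(t)-1\}\big|\leqslant C/(nh).$$
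For every $\beta<\frac12$ this fails for the kernel proportional to $(1-u^2)_+^\beta$.

The failure follows from the last construction, in which the errors are symmetric.

That construction moves each point of the regular design by an arbitrarily small fraction of the spacing. Some movement is necessary, as the following result shows.

**Theorem 4.** Let $x_i=i/n$, and let the errors be i.i.d. and satisfy (3). Suppose that $K(u)\leqslant C/(1+u^2)$, and that $K$ has a continuous nonvanishing derivative of order $d\geqslant1$ on some interval. Then
$$D\leqslant C\{N^{-(s-2)/2}+N^{-d-1/2}\}.$$
For the triangular kernel ($d=1$) and the quadratic kernel ($d=2$), some error law gives $D\geqslant cN^{-d-1/2}$ whenever $nx$ and $nh$ are integers.

*Proof.* Fix $t_0>0$ and then a small $\delta>0$. For $t_0\leqslant t\leqslant(\delta N)^d$, put $k=\lfloor\delta Nt^{-1/d}\rfloor\geqslant1$. For at least $cN$ indices $i$, the points $u_i,u_{i+k},\dots,u_{i+dk}$ lie in an interval where $c\leqslant|K^{(d)}|\leqslant C$. The $d$th difference of $ta_i$ with step $k$ then equals $\pm t(k/N)^dK^{(d)}(u)$ for some $u$ in that interval. Its modulus is between $c$ and $1$. Subadditivity of $|\sin|$ gives $\sum_{j=0}^d|\sin ta_{i+jk}|\geqslant c$, and hence
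$$\sum\sin^2(ta_i)\geqslant cN.$$

Since $E(\varepsilon-\varepsilon')^2=2$ and $E|\varepsilon-\varepsilon'|^3\leqslant4M$, we have $P(1\leqslant|\varepsilon-\varepsilon'|\leqslant8M)\geqslant c$. On this event take $t=\tau|\varepsilon-\varepsilon'|/(2B)$. For a suitable $t_0$ we find that $V(\tau)\geqslant cN$ when $1/(2r)\leqslant\tau\leqslant cN^{d+1/2}$. Lemma 2 gives the upper bound.

For the last assertion, all the $a_i$ are integer multiples of a constant times $N^{-d}$. Apply Lemma 3 with the three-point errors used above. ∎

## 6. Universal Weights

Let $\xi_1,\dots,\xi_n$ be independent with zero means and unit variances, and put $\mu=n^{-1}\sum E\xi_i^4$. Take $X_i=\theta_i\xi_i$, where $\sum\theta_i^2=1$. Klartag and Sodin (2012, Theorem 1.1) show that $\sup|F-\Phi|\leqslant C(\rho)\mu/n$ for all $\theta$ outside a subset of the sphere of probability at most $\rho$. The subset depends on the laws of the $\xi_i$.

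One may ask whether a single $\theta$ serves for all laws. The skewness correction must then be allowed, since the third moments could have the signs of the $\theta_i$. We find that such weights exist, although a typical point of the sphere is not among them.

**Theorem 5.** Let $s=4$.

(a) If $\theta_i$ is proportional to $i^p$ with $p\geqslant\frac32$, then $D\leqslant C(p)\mu/n$ for all $n$ and all such $\xi_i$. In particular, $\sup|F-\Phi|\leqslant C(p)\mu/n$ when the third moments vanish.

(b) Let instead $0\leqslant p<\frac32$, and put $p'=\max(p,1)$. For large $n$ there are symmetric $\xi_i$ with $\mu\leqslant C(p)$ and $\sup|F-\Phi|\geqslant c(p)n^{-(2p'+1)/4}$. Thus (a) fails.

(c) Let $\theta$ be uniform on the sphere, and fix $\rho>0$. For large $n$, with probability at least $1-\rho$, there are symmetric $\xi_i$, depending on $\theta$, with $\mu\leqslant C(\rho)$ and $\sup|F-\Phi|\geqslant c(\rho)n^{-3/4}$.

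*Proof.* (a) Put $\nu=\mu/n$ and $\ell_i^2=\theta_i^2E\xi_i^4$. Since $\theta_i^2\asymp n^{-1}(i/n)^{2p}$, we have $L=r^2\leqslant C_1\nu$. By Theorem 1 it remains to show that $\omega(1/48)\leqslant C\nu$.

Let $C_2\nu\leqslant y\leqslant2r$, and define
$$\zeta=y^2/(4C_1\nu)\leqslant1,\qquad k=\delta n\zeta^{1/(2p-1)},$$
where $\delta$ is small and $C_2$ is then chosen large. As $2p-1\geqslant2$, we have $k\geqslant\delta n\zeta^{1/2}\geqslant c\delta y/\nu\geqslant6$.

The interval $(k/2,k]$ contains at least $k/3$ integers. At most $k/6$ indices have $E\xi_i^4>6n\mu/k$. So at least $k/6$ indices in that interval satisfy
$$\ell_i^2\leqslant C\nu(k/n)^{2p-1}=C\delta^{2p-1}\nu\zeta\leqslant y^2.$$
Hence
$$U(y)\geqslant cy^{-2}(k/n)^{2p+1}\geqslant cy^{-2}\zeta^2=c(y/\nu)^2.$$
It follows that $ye^{-U(y)/48}\leqslant C\nu$. This inequality is trivial for $y<C_2\nu$.

(b) and (c). In case (c) set $p'=1$. Put
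$$y=n^{-(2p'+1)/4},\qquad t=yn^{-1/4},\qquad A=n^{-1/2}\sum\min(1,t^2/\theta_i^2).$$
Let $X_i$ be a three-point variable with $\sigma_i=|\theta_i|$. Give it the step (11) if $|\theta_i|>t$, and the step $2|\theta_i|$ otherwise. Since $E\xi_i^4=b_i^2/\theta_i^2$, we have $\mu\leqslant16+A$. At most $A\sqrt n$ indices have $|\theta_i|\leqslant t$, so $Q\leqslant A$. By Lemma 3, it suffices to bound $A$.

In case (b), $t/\theta_i\leqslant C(\sqrt n/i)^{p'}$, which gives $A\leqslant C$. In case (c), $t=1/n$ and each $\theta_i$ has a density bounded by $C\sqrt n$. Hence $EA\leqslant C$, and Markov's inequality completes the proof. ∎

Benedetti's calculations indicate that the kernel has little effect on the asymptotic mean square error. Table 1 shows that it has a large effect on how well the distribution of the estimate can be approximated from moments alone. Our results concern the estimate centred at its expectation and scaled by its true variance. The corresponding orders for a Studentized estimate are not determined here.
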